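# From Incomplete Preferences to the True Ranking: How Many Voters Does Self-Consistency Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Self-Consistency requires that an alternative with no worse results against opponents ranked no lower be itself ranked no lower. We ask whether a ranking can obey this axiom and be true. Let $m$ independent voters compare the same pairs of $n$ alternatives, each pair being separated by a fixed gap in strength. Then $O(\log n)$ voters suffice for the Slater–Kemeny method to order all compared pairs correctly with high probability. We prove that no self-consistent method has this guarantee on all comparison graphs, in any informative linear model in which every upset has positive probability. In Condorcet's model, the worst-case number of voters needed under the axiom has the exact order $n\log n$. In the Bradley–Terry model with unrestricted strengths, its order lies between $\sqrt n$ and $n\log n$. The lower bounds use only the nonstrict part of Self-Consistency, while the upper bounds hold for the stronger axiom of Self-Consistent Monotonicity.

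**Keywords:** Aggregation of preferences, paired comparisons, Self-Consistency, jury theorem, Bradley–Terry model, Kemeny median

## 1. Introduction

When preferences are incomplete, a ranking should take the strength of opponents into account. Chebotarev and Shamis (1997) expressed this idea in two axioms, *Self-Consistency* and *Self-Consistent Monotonicity* (SCM). They showed that the methods of Slater (1961) and Kemeny (1959), among other discrete optimization methods, violate SCM, whereas the generalized row sum method (Chebotarev (1994)) obeys it. The axioms have since been used to compare ranking procedures; see Chebotarev and Shamis (1998, 1999) and González-Díaz, Hendrickx and Lohmann (2014). Csató (2019a, 2019b) proved that Self-Consistency conflicts with independence of irrelevant matches and with order preservation.

These works test one axiom against another. Here we test Self-Consistency against the truth. David (1987) doubted that a nonparametric method can cope with very unequal numbers of comparisons, and Chebotarev and Shamis set out to learn how far one can go. We show that the axiom itself sets a limit, which binds parametric and nonparametric methods alike. There are comparison graphs on which, with high probability, the majority is right about every compared pair and yet every self-consistent ranking is wrong about some compared pair.

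The closest earlier results concern particular procedures or other data. Young (1988) explains the relation of the Kemeny method to Condorcet's model. For complete rankings under Mallows noise, Caragiannis, Procaccia and Shah (2016) show that rules respecting pairwise majorities need logarithmically many votes, while some other rules need far more. Noothigattu, Peters and Procaccia (2020) give data on which maximum likelihood contradicts pairwise majorities. Neyman and Scott (1948) discovered that many poorly estimated parameters can bias the estimate of a well observed one; see Andersen (1973) for a model close to ours. Our second construction exploits that effect and turns it from a defect of one estimator into a consequence of the axiom. On the positive side, Yang and Ma (2026) and Han, Luo and Xu (2026) prove that Bradley–Terry estimators are accurate on general graphs under conditions involving the Laplacian spectral gap. To our knowledge, no bound on the number of voters that covers all self-consistent methods has been given before.

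## 2. An illustrative example and the aims of the paper

The following informal example shows the mechanism in the Bradley–Terry model. Let $A$ and $A'$ be strong alternatives and $Z$ and $Z'$ weak ones, the odds between the two groups being about $N^2$ to one. Direct comparisons establish that $A\succ A'$ and $Z'\succ Z$. There are also two pools of $K$ outsiders, where $N\ll K\ll N^2$.

- Each member of the first pool is as weak as $Z'$ and meets $A$ and $Z'$ once.
- Each member of the second pool is as strong as $A'$ and meets $A'$ and $Z$ once.

Since $K\ll N^2$, there are typically no upsets across the large gap. About half of the weak outsiders lose to $A$ and beat $Z'$. About half of the strong ones lose to $A'$ and beat $Z$. The former have the same results against better opponents, so the axiom places them no lower than the latter.

Now take an alternative $E$ of intermediate strength, at odds about $N$ from both groups. Either those weak outsiders are ranked at least as high as $E$, or those strong outsiders are ranked at most as high as $E$. The cases are symmetric, so consider the first. Then $A$ has about $K/2$ wins, and no losses, against outsiders ranked no lower than $E$. An alternative $B$ that is really stronger than $A$, and meets $E$ about $K/2$ times, loses on the order of $K/N$ times. Its record looks worse than that of $A$, and the difference can outweigh a long series of direct victories of $B$ over $A$.

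The aims of this paper are:

– to state the jury property that the Slater–Kemeny method enjoys (Section 5);

– to prove that Self-Consistency excludes this property in every noisy linear model (Section 6);

– to find the order of the number of voters needed in Condorcet's model, and to bound it in other models (Section 7);

– to show that bounded strengths do not rescue the usual methods (Section 8).

## 3. Notation

There are $n\ge2$ alternatives $X_1,\ldots,X_n$ and $m$ voters. If voter $p$ compares $X_i$ with $X_j$, then $r^p_{ij}=-r^p_{ji}$ equals $1$ for a *win* of $X_i$ and $-1$ for a *loss*. Otherwise $r^p_{ij}$ is undefined. These values form an *array of paired comparisons* $\mathcal R$. Let $m_{ij}$ be the number of comparisons between $X_i$ and $X_j$. The *row sum* of $X_i$ is
$$s_i=\sum_{(k,p)|i}r^p_{ik},$$
where $(k,p)|i$ indicates summation over the comparisons of $X_i$.

An *aggregating operator* assigns to each array a nonempty set of weak orders, called *optimal*. For a weak order $\rho$ we use the symbols $\succeq$, $\succ$ and $\sim$. Such a symbol between two sets applies to all their members. Logarithms are natural.

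## 4. Self-Consistency and Self-Consistent Monotonicity

Fix an array and a weak order $\rho$. A comparison of $X_i$ with $X_k$ is *not weaker* than a comparison of $X_j$ with $X_\ell$ if $r^p_{ik}\ge r^q_{j\ell}$ and $X_k\succeq X_\ell$. It is *stronger* if, moreover, one of these relations is strict.

We say that $X_i$ *outperforms* $X_j$ if the following can be done. Some wins of $X_i$ and some losses of $X_j$ (possibly none) are set aside. The remaining comparisons of the two alternatives are paired one-to-one, so that each comparison of $X_i$ is not weaker than its partner. We add the word *evenly* if nothing is set aside. We add the word *strictly* if something is set aside or some comparison is stronger than its partner.

**Self-Consistent Monotonicity (SCM).** If $X_i$ outperforms $X_j$, then $X_i\succeq X_j$. If it does so strictly, then $X_i\succ X_j$.

The first sentence alone will be called *nonstrict SCM*. *Self-Consistency* is the restriction of SCM to even outperformance. The weakest of these conditions is the following one.

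**Nonstrict Self-Consistency (NSC).** If $X_i$ evenly outperforms $X_j$, then $X_i\succeq X_j$.

An operator satisfies an axiom if all its optimal orders do. NSC never demands that a tie be broken, and it only confronts alternatives with equally many comparisons. It holds for row sums, generalized row sums and least squares (Chebotarev and Shamis (1997), Csató (2019a)). It also holds for the maximum likelihood scores of Zermelo (1929) with any quadratic penalty (Lemma 4 below).

## 5. Linear models and the jury property

A *linear model* is a nondecreasing function $F:\mathbb R\to[0,1]$ with $F(-z)=1-F(z)$. The alternatives have real *strengths* $\theta_i$. Comparisons are independent, and $X_i$ beats $X_j$ with probability $F(\theta_i-\theta_j)$. The model is *noisy* if $0<F(z)<1$ for all $z$. Examples of noisy models are:

1. *Condorcet's model:* $F(z)=p_0$ for all $z>0$, where $1/2<p_0<1$.
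2. The model of *Bradley and Terry* (1952): $F(z)=1/(1+e^{-z})$.
3. The Thurstone and Cauchy models, where $F$ is the corresponding distribution function.

Throughout, we fix $F$ and a gap $\delta>0$ such that
$$\mu=2F(\delta)-1>0 .$$
Constants may depend on $F$ and $\delta$.

An *experiment* consists of a graph on the alternatives, a number $m$, and strengths such that $|\theta_i-\theta_j|\ge\delta$ on every edge. Each of the $m$ voters compares the two ends of each edge, and nothing else. A weak order is *correct* if on every edge it places the stronger alternative strictly higher. Nothing is required of the other pairs.

An operator has the *jury property* if the probability that all its optimal orders are correct tends to $1$ along every sequence of experiments with $n\to\infty$ and $m/\log n\to\infty$.

By the *Slater–Kemeny method* we mean the choice of the linear orders that contradict the fewest individual comparisons. The following fact is standard.

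**Proposition 1** (The Slater–Kemeny method has the jury property): *In every experiment, with probability at least $1-n^2e^{-\mu^2m/2}$, a strict majority prefers the stronger alternative on every edge. In that event, all optimal orders of the Slater–Kemeny method are correct.*

All proofs are collected in the Appendix.

## 6. Every self-consistent operator lacks the jury property

**Theorem 1** (Self-Consistency excludes the jury property): *Let $F$ be any noisy linear model with $F(\delta)>1/2$. There is a sequence of experiments with $n\to\infty$ and $m/\log n\to\infty$ along which, with probability tending to $1$, no correct weak order satisfies* NSC.

The theorem concerns the orders themselves. It therefore covers operators that randomize, that use unlimited computation, or that know $F$ and even $\theta$. Together with Proposition 1 it gives the following.

**Corollary 1:** *Along the sequence of Theorem 1, with probability tending to $1$, the majority relation is acyclic and agrees with the true strengths, while every weak order satisfying* NSC *reverses or ties some majority decision.*

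The proof distinguishes two kinds of models. If upsets become rare quickly as the gap grows, it follows the example of Section 2. If they become rare slowly or not at all, it uses comparisons with remote opponents. These say almost nothing about two close alternatives, but their random fluctuations create outperformance.

## 7. How many voters does the axiom need?

In Condorcet's model the answer can be found up to a constant factor.

**Theorem 2** (Condorcet's model needs $n\log n$ voters): *Let $F$ be Condorcet's model.*

(a) *There is $c>0$ such that, for any sequence $1\le m(n)\le c\,n\log n$, there are experiments with $n$ alternatives and $m(n)$ voters in which the probability that some correct weak order satisfies* NSC *tends to $0$.*

(b) *In every experiment with $m\ge3\mu^{-2}n\log n$, some correct weak order satisfies* SCM *with probability at least $1-2/\sqrt n$.*

Thus the axiom raises the worst-case size of the jury from $O(\log n)$ to the order of $n\log n$. Noise is essential here. If $p_0=1$, the proof of (b) yields a correct order satisfying SCM for every $m$.

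One might expect the Bradley–Terry model to be safe, since its own maximum likelihood method is self-consistent. It is not.

**Theorem 3** (The Bradley–Terry model needs polynomially many voters): *Let $F$ be the Bradley–Terry model, and let $\delta>0$ be arbitrary.*

(a) *If $m(n)\to\infty$ and $m(n)=o(\sqrt n)$, there are experiments with $n$ alternatives, $m(n)$ voters and strengths of absolute value $O(\log n)$ in which the probability that some correct weak order satisfies* NSC *tends to $0$.*

(b) *Along every sequence of experiments with $n\to\infty$ and $m\ge20\mu^{-2}n\log n$, the probability that some correct weak order satisfies* SCM *tends to $1$.*

For instance, with $\delta=\log 99$, part (a) applies although each voter is right about each compared pair with probability at least $0.99$.

A polynomial jury is enough in every linear model.

**Theorem 4** (A general upper bound): *Let $F$ be any linear model with $F(\delta)>1/2$. Along every sequence of experiments with $m/n^3\to\infty$, the probability that some correct weak order satisfies* SCM *tends to $1$.*

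*Remark.* One operator attains all three upper bounds as $n\to\infty$, without knowing $F$ or $\delta$. Among the weak orders satisfying SCM (they exist by Lemma 4), it selects those that agree with the largest number of strict majority decisions. In the event of Proposition 1, all its optimal orders are correct whenever a correct order satisfying SCM exists. We make no claim about its running time.

## 8. Do bounded strengths help?

In Theorem 3(a) the range of strengths grows with $n$. We do not know whether this is necessary for NSC alone. It is not necessary for orders that satisfy nonstrict SCM and the condition below, if the numbers $m_{ij}$ may differ from pair to pair.

**Equal Treatment.** If $m_{ik}=m_{jk}$ for all $k\ne i,j$, and $s_i=s_j$, then $X_i\sim X_j$.

This is part of the homogeneous treatment of victories of González-Díaz, Hendrickx and Lohmann (2014). It holds for every neutral single-valued operator that depends only on the numbers $m_{ij}$ and the row sums, which are sufficient statistics in the Bradley–Terry model. Row sums, generalized row sums with a positive reasonable parameter, and penalized Zermelo scores satisfy both this condition and nonstrict SCM.

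**Theorem 5** (Failure at bounded strengths): *Let $F$ be the Bradley–Terry model, and let $\delta>0$. There are constants $c,M>0$ and, for each large $n$, numbers $m_{ij}$, strengths in $[-M,M]$ and ten pairs of alternatives with the following properties.*

1. *Each of the ten pairs has $m_{ij}\ge cn$ and $|\theta_i-\theta_j|\ge\delta$.*
2. *With probability tending to $1$, every weak order satisfying nonstrict* SCM *and Equal Treatment reverses or ties one of these pairs.*

Here a simple majority decides all ten pairs correctly, except with exponentially small probability.

## 9. Conclusion

Self-Consistency treats the position of an opponent as known, however little evidence supports it, and it treats every fluctuation in a record as merit. In every noisy linear model, this is incompatible with the jury property (Theorem 1). Hence any method with that property must violate the axiom, and the violations by the Slater–Kemeny method are not in themselves an argument against it. The two requirements can be reconciled by a polynomial jury (Theorem 4), whose exact order in Condorcet's model is $n\log n$ (Theorem 2).

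Our lower bounds are worst-case statements. They use specially built graphs and guarantee only one wrongly ordered pair. Two questions remain open for the Bradley–Terry model: the exact order between $\sqrt n$ and $n\log n$ in Theorem 3, and whether its part (a) has an analogue for bounded strengths.

## Appendix: Proofs

We write $Q=1-F$. By Chernoff's bound, a binomial variable with mean at least $2k$ is less than $k$ with probability at most $e^{-k/4}$.

Each construction below has an involution $v\mapsto\bar v$ that preserves the numbers of comparisons and satisfies $\theta_{\bar v}=-\theta_v$. The *mirror* of a statement is obtained by applying this involution, exchanging wins with losses, and reversing the order. Since $F(-z)=1-F(z)$, an event and its mirror have the same probability. Mirroring preserves correctness. It also preserves the axioms, with the two confronted alternatives trading places.

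**Proof of Proposition 1:** By the inequality of Hoeffding (1963), a given edge lacks a strict majority for its stronger end with probability at most $e^{-\mu^2m/2}$. There are fewer than $n^2$ edges. If all majorities are right, then a linear order minimizes the number of contradicted comparisons on every edge at once exactly when it is correct, and correct linear orders exist. ∎

### Two constructions

**Lemma 1** (Remote opponents): *Let $z\ge\delta$, and let $K,N,m$ be positive integers. Let $Y$ be the difference of independent binomial variables with $Km$ trials each and success probabilities $Q(z+3\delta)$ and $Q(z)$, in this order. Put $\pi=\Pr(Y\ge m)$. There is an experiment with $m$ voters and $4K+2N+4$ alternatives in which some correct weak order satisfies* NSC *with probability at most $(1-\pi^2)^N$.*

**Proof of Lemma 1:** Take $N$ edges $A_\nu B_\nu$, where $B_\nu$ has strength $\delta/2$ and $A_\nu=\bar B_\nu$ has strength $-\delta/2$. Add the alternatives and edges of the following table, together with their mirror images.

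| Alternatives | Number | Strength | Joined to |
|---|---|---|---|
| $T$ | $K+1$ | $z+5\delta/2$ | $E$ and every $A_\nu$ |
| $E$ | $1$ | $z+3\delta/2$ | $T$ and $T'$ |
| $T'$ | $K$ | $z+\delta/2$ | $E$ and every $B_\nu$ |

Fix $\nu$ and omit it from the notation. The opponents of $A$ are $T$, $B$ and $\bar T'$. Those of $B$ are $T'$, $A$ and $\bar T$. Every correct order satisfies
$$T\succ E\succ T'\succ B\succ A\succ\bar T'\succ\bar E\succ\bar T .$$
Call the pair *misleading* if both of the following hold:

- $A$ has at least $m$ more wins against $T$ than $B$ has against $T'$;
- $B$ has at least $m$ more losses against $\bar T$ than $A$ has against $\bar T'$.

The first event has probability at least $\pi$, as one sees by ignoring one member of $T$. The second is its mirror. All these events, for all $\nu$, involve disjoint sets of comparisons. So the probability that no pair is misleading is at most $(1-\pi^2)^N$.

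Suppose that the pair is misleading and the order is correct. Pair the comparisons of $A$ with those of $B$ as follows.

(A) Pair $m$ wins of $A$ against $T$ with the $m$ comparisons of $B$ with $A$.

(B) Pair the other $Km$ comparisons of $A$ with $T$ with the comparisons of $B$ with $T'$, so that every win of $B$ is paired with a win of $A$.

(C) Pair the $m$ comparisons of $A$ with $B$ with $m$ losses of $B$ against $\bar T$.

(D) Pair the comparisons of $A$ with $\bar T'$ with the other $Km$ comparisons of $B$ with $\bar T$, so that every loss of $A$ is paired with a loss of $B$.

Each comparison of $A$ is not weaker than its partner. Thus $A$ evenly outperforms $B$, although $B\succ A$. The order violates NSC. ∎

**Lemma 2** (Lucky outsiders): *Let $F$ be noisy. Let $m$, $y\ge\delta$ and $w\ge y+4\delta$ vary along a sequence so that*
$$m\to\infty,\qquad Q(w)\to0,\qquad \frac{m\,Q(2w-y-5\delta)}{F(y)^m\,Q(w)}\to0. \tag{A1}$$
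*Then there are experiments with $m$ voters, strengths in $[-w,w]$ and*
$$n\to\infty,\qquad n=O\!\left(\frac1{F(y)^mQ(w)}\right),$$
*in which the probability that some correct weak order satisfies* NSC *tends to $0$.*

**Proof of Lemma 2:** Put $b=w-3\delta$ and
$$J=\left\lceil\frac2{Q(\delta)}\right\rceil,\qquad L=\left\lceil\frac{2(J+1)}{Q(w)}\right\rceil,\qquad K=\left\lceil\frac{2L}{F(y)^m}\right\rceil .$$
Take an alternative $E=\bar E$ of strength $0$. Add the alternatives and edges of the following table, together with their mirror images. Each edge is listed once.

| Alternatives | Number | Strength | Joined to |
|---|---|---|---|
| $A'$ | $1$ | $b$ | $E$ |
| $A$ | $1$ | $b+\delta$ | $A'$ |
| $B$ | $1$ | $b+2\delta$ | $A$ |
| $H$ | $J$ | $b+2\delta$ | $A$ |
| $U$ | $K$ | $-b+y$ | $A$ and $\bar A'$ |
| $C$ | $L$ | $-\delta$ | $B$ and $E$ |
| $D$ | $K-L+J+1$ | $-b-\delta$ | $B$ and $\bar A'$ |

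All gaps on edges are at least $\delta$, and $n=4K+4J+9$ has the stated order. The opponents of $A$ are $B,H,A',U$. The opponents of $B$ are $A,C,D$. Each of the two has $K+J+2$ opponents.

Call $u\in U$ *lucky* if it wins all its $m$ comparisons with $\bar A'$. Consider the following events.

1. $A$ wins all its comparisons with $U$.
2. At least $L$ members of $U$ are lucky.
3. $A$ has at least $m$ wins against $H$.
4. $B$ has at least $(J+1)m$ losses against $C$.

The gap between $A$ and $U$ is $2w-y-5\delta$. So event 1 fails with probability at most $Km\,Q(2w-y-5\delta)$, which tends to $0$ by (A1). The counts in events 2, 3 and 4 are binomial, with means $KF(y)^m$, $JmQ(\delta)$ and $LmQ(w)$. Each mean is at least twice the required count. Hence these events fail with total probability at most $e^{-L/4}+2e^{-m/4}\to0$.

Assume that the four events and their mirrors occur, and that a correct order satisfies NSC. Correctness gives
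$$\{B\}\cup H\succ A\succ A'\succ E\succ C,\qquad U\succ\bar A'\succ D,\qquad \bar A'\succ\bar A. \tag{A2}$$
Call a member of $\bar U$ *unlucky* if it loses all its comparisons with $A'$.

A lucky $u$ has $m$ losses to $A$ and $m$ wins over $\bar A'$. An unlucky $v$ has $m$ losses to $A'$ and $m$ wins over $\bar A$. Neither has any other comparisons. By (A2), $u$ evenly outperforms $v$, so $u\succeq v$.

Therefore either every lucky $u$ satisfies $u\succeq E$, or every unlucky $v$ satisfies $E\succeq v$. These statements are mirrors of each other, so we may assume the first. Pair the comparisons of $A$ with those of $B$ as follows.

(A) Pair $m$ wins of $A$ against $H$ with the $m$ comparisons of $B$ with $A$. This uses event 3.

(B) Pair the other $(J+1)m$ comparisons of $A$ with $H$, $B$ and $A'$ with losses of $B$ against $C$. This uses event 4.

(C) Pair wins of $A$ against lucky members of $U$ with the other $(L-J-1)m$ comparisons of $B$ with $C$. This uses events 1 and 2, and the relation $u\succeq E\succ C$.

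(D) Pair the remaining $(K-L+J+1)m$ comparisons of $A$ with $U$, all of which are wins, with the comparisons of $B$ with $D$.

In every step, either $A$ wins or $B$ loses, and the opponent of $A$ is ranked above that of $B$. Hence $A$ evenly outperforms $B$, and NSC gives $A\succeq B$. This contradicts (A2). ∎

Neither proof uses the results of $E$. We may therefore increase $n$ at will, by adding alternatives of strength $\theta_E+\delta$ that are joined only to $E$.

### Lower bounds

**Proof of Theorem 1:** Put $h(z)=-\log Q(z)$ for $z\ge0$. This function is finite, positive and nondecreasing. There are two cases.

*Case 1: $h(3w/2)/h(w)\to1$ as $w\to\infty$.*

The ratio is eventually at most $(3/2)^{1/9}$, so $h(w)=O(w^{1/9})$. For large $m$ it follows that $h(\delta+3\delta m^2)\le m^{1/4}$. Divide $[\delta,\delta+3\delta m^2]$ into $m^2$ intervals of length $3\delta$. On one of them, say $[z,z+3\delta]$, the function $h$ increases by at most $m^{-7/4}$. Thus
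$$e^{-m^{1/4}}\le Q(z)\le\tfrac12,\qquad Q(z+3\delta)\ge(1-m^{-7/4})\,Q(z).$$
Apply Lemma 1 with $K=\lceil m/Q(z)\rceil$ and $N=m$. Since $m^2\le KmQ(z)\le2m^2$, we have
$$\mathbb EY\ge-2m^{1/4},\qquad \operatorname{Var}Y\ge m^2/2 .$$
The variable $Y$ is a sum of independent bounded terms, and its variance tends to infinity. By the central limit theorem, $\liminf\pi$ is at least the probability that a standard normal variable exceeds $\sqrt2$. Hence $(1-\pi^2)^m\to0$. Moreover, $n\to\infty$ and $\log n=O(m^{1/4})$.

*Case 2: for some $\gamma\in(0,1]$, the inequality $h(3w/2)\ge(1+\gamma)h(w)$ holds for arbitrarily large $w$.*

Then $h$ is unbounded, so $Q(w)\to0$. Fix $\eta\in(0,1)$, and choose $y\ge\delta$ with $-\log F(y)\le\gamma\eta/2$. Let $w\to\infty$ through the values just described, and put $m=\lceil h(w)/\eta\rceil$.

Eventually $2w-y-5\delta\ge3w/2$. The logarithm of the fraction in (A1) is then at most
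$$\log m+\frac{\gamma\eta m}2-\gamma h(w)\le\log m+\frac12-\frac{\gamma h(w)}2\longrightarrow-\infty .$$
So Lemma 2 applies. For large $w$ it gives
$$\log n\le O(1)+\frac{\eta m}2+h(w)\le2\eta m .$$
Thus for each $\eta$ there is an experiment with $n\ge1/\eta$ and $m/\log n\ge1/(2\eta)$, in which a correct order satisfying NSC exists with probability at most $\eta$. Letting $\eta\to0$ completes the proof. ∎

**Proof of Corollary 1:** In the event of Proposition 1, an order is correct exactly when it strictly agrees with every majority decision. Now apply Theorem 1. ∎

**Proof of Theorem 2(a):** Apply Lemma 1 with $z=\delta$ and $K=N=\lfloor n/7\rfloor$, and increase the number of alternatives to $n$. Here $Y$ is a sum of $Km$ independent, identically distributed, symmetric variables whose variance is a positive constant.

Put $k=\lceil2m/K\rceil$ and $\ell=\lfloor Km/k\rfloor$. If $2m\le K$, then $k=1$. Otherwise $k\le4m/K$. So for $K\ge4$ we have $\ell\ge K$, and also $\ell\ge Km/(2k)$.

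Split the sum into $k$ blocks of $\ell$ terms and a remainder. By the central limit theorem, there is a constant $a\in(0,1)$ such that, for large $n$, each block is at least $\sqrt\ell$ with probability at least $a$. The remainder is nonnegative with probability at least $1/2$. Since
$$k\sqrt\ell\ge\sqrt{kKm/2}\ge m,$$
we obtain $\pi\ge a^k/2$.

For large $n$ we have $K\ge n/8$, so $k\le1+16c\log n$. Choose $c$ with $32c\log(1/a)\le1/2$. Then $\pi^2\ge a^2/(4\sqrt n)$, and $(1-\pi^2)^N\to0$. ∎

**Proof of Theorem 3(a):** Apply Lemma 2 with $y=\log m$ and $w=\log n-c_0$, where $c_0$ is a constant. For large $n$, the conditions $y\ge\delta$ and $w\ge y+4\delta$ hold. We have $F(y)^m=(1+1/m)^{-m}\ge1/e$, and $e^{-z}/2\le Q(z)\le e^{-z}$ for $z\ge0$. So the fraction in (A1) is $O(m^2e^{-w})=O(m^2/n)$, which tends to $0$.

The construction has $O(e^w)$ alternatives. This is at most $n$ if $c_0$ is large enough, and we increase the number to $n$. ∎

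### Upper bounds

The next lemma iterates the Buchholz tie-breaking rule of chess tournaments. A related refinement procedure for reputation systems is due to Tennenholtz (2004).

**Lemma 3** (Refinement): *Every weak order $\sigma$ that satisfies nonstrict* SCM *has a refinement that satisfies* SCM.

**Proof of Lemma 3:** Obtain $\rho_0$ by breaking the ties of $\sigma$ according to the row sums. Given $\rho_k$, let $g_k(\ell)$ be the number of alternatives strictly below $X_\ell$ in $\rho_k$. Obtain $\rho_{k+1}$ by breaking the ties of $\rho_k$ according to
$$b_k(i)=\sum_\ell m_{i\ell}\,g_k(\ell).$$
Larger values are placed higher, and equal values remain tied. The sequence stabilizes at some order $\rho$.

Let $X_i$ outperform $X_j$ with respect to $\rho$. The same pairing works for each coarser order. Hence $X_i$ is no lower than $X_j$ in $\sigma$, and $s_i\ge s_j$. If either relation is strict, then $X_i\succ X_j$ in $\rho$.

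Otherwise nothing is set aside, and paired comparisons have equal results. Then $b_k(i)\ge b_k(j)$ for all $k$, so $X_i\succeq X_j$ in $\rho$. If the outperformance is strict, some opponent of $X_i$ is strictly higher in $\rho$ than its partner. Then $b_k(i)>b_k(j)$ once $\rho_k=\rho$. Since $\rho$ is stable, the two alternatives are not tied. ∎

**Proof of Theorem 2(b):** Direct each edge from its stronger end to its weaker end. Let $\operatorname{ht}(i)$ be the length of a longest directed path starting at $X_i$. The order $\sigma$ by decreasing height is correct, and so is each of its refinements.

By Hoeffding's inequality, with probability at least $1-2ne^{-\mu^2m/(2n)}\ge1-2/\sqrt n$,
$$|s_v-\mathbb Es_v|<\mu m\quad\text{for all }v. \tag{A3}$$
By Lemma 3, it suffices to show that (A3) implies nonstrict SCM for $\sigma$.

Let $\operatorname{ht}(j)>\operatorname{ht}(i)$. Put $\varphi(k)=1$ if $\operatorname{ht}(k)\ge\operatorname{ht}(i)$, and $\varphi(k)=-1$ otherwise. Define
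$$\Psi(v)=\sum_{(k,p)|v}\bigl(r^p_{vk}+\mu\varphi(k)\bigr).$$
Each term is nondecreasing in the result and in the height of the opponent. It is nonnegative for a win and nonpositive for a loss. So if $X_i$ outperformed $X_j$, we would have $\Psi(i)\ge\Psi(j)$.

In Condorcet's model, $\mathbb Er^p_{vk}=\mu\operatorname{sign}(\theta_v-\theta_k)$. Every stronger opponent of $X_i$ has $\varphi=1$, and every weaker one has $\varphi=-1$. Hence $\mathbb E\Psi(i)=0$.

Every stronger opponent of $X_j$ has $\varphi=1$ and contributes $0$ to $\mathbb E\Psi(j)$. Every weaker one contributes $0$ or $2\mu m$. One weaker opponent has height $\operatorname{ht}(j)-1\ge\operatorname{ht}(i)$, so $\mathbb E\Psi(j)\ge2\mu m$.

Since $\Psi(v)-\mathbb E\Psi(v)=s_v-\mathbb Es_v$, condition (A3) gives $\Psi(i)<\mu m<\Psi(j)$. Thus $X_i$ does not outperform $X_j$. ∎

The following lemma is an instance of the sufficient condition for SCM in Chebotarev and Shamis (1999, Theorem 12). We include the short proof.

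**Lemma 4** (Penalized scores): *Let $\Phi:\mathbb R\to(0,1)$ be continuous and strictly increasing, with $\Phi(-z)=1-\Phi(z)$. Let $\eta>0$, and let $a_i$ be the number of wins of $X_i$. The system*
$$a_i-\sum_km_{ik}\Phi(x_i-x_k)=\eta x_i,\qquad i=1,\ldots,n, \tag{A4}$$
*has a unique solution, and the order by decreasing $x_i$ satisfies* SCM.

**Proof of Lemma 4:** The system says that the gradient of
$$\sum_{i<k}m_{ik}\Bigl(x_k+\int_0^{x_i-x_k}\Phi(z)\,dz\Bigr)-\sum_ia_ix_i+\frac\eta2\|x\|^2 \tag{A5}$$
vanishes. This function is strongly convex, so the solution exists and is unique.

The left-hand side of (A4) is a sum over the comparisons of $X_i$. A win contributes $1-\Phi(x_i-x_k)>0$, and a loss contributes $-\Phi(x_i-x_k)<0$.

Suppose that $X_i$ outperforms $X_j$ and $x_i\le x_j$. Comparing the two equations term by term gives $\eta x_i\ge\eta x_j$, with strict inequality if the outperformance is strict. So $x_i=x_j$, and the outperformance is not strict. This proves SCM. ∎

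**Proof of Theorem 3(b):** Apply Lemma 4 with $\Phi=F$, choosing $\eta$ so that $\eta\|\theta\|^2\le2$. Up to an additive constant, (A5) equals $-\log\Lambda(x)+\eta\|x\|^2/2$, where $\Lambda$ is the likelihood. The solution $x$ therefore satisfies $\Lambda(x)\ge\Lambda(\theta)/e$. It depends on the array only through $(a_1,\ldots,a_n)$, so it belongs to a nonrandom set of at most $(mn)^n$ vectors.

Fix a vector $x'$ in this set whose order is not correct. On some edge, the winning probabilities under $\theta$ and under $x'$ differ by at least $\mu/2$.

The expectation of $\sqrt{\Lambda(x')/\Lambda(\theta)}$ is a product, over all comparisons, of factors
$$\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\le\sqrt{1-(\alpha-\beta)^2},$$
where $\alpha$ and $\beta$ are the two winning probabilities. Hence this expectation is at most $e^{-\mu^2m/8}$.

By Markov's inequality and the union bound, the order of $x$ is incorrect with probability at most
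$$\sqrt e\,(mn)^ne^{-\mu^2m/8}.$$
This expression decreases in $m$ for $m\ge8n/\mu^2$. At $m=20\mu^{-2}n\log n$, its logarithm is $-(1/2-o(1))\,n\log n$. ∎

**Proof of Theorem 4:** Choose $\Phi$ as in Lemma 4, so that $|\Phi-F|\le1/m$ at the finitely many points $\theta_i-\theta_k$. Choose $\eta$ with $\eta|\theta_i|\le1$ for all $i$. Let $x$ solve (A4), and put
$$\xi_i=a_i-\sum_km_{ik}\Phi(\theta_i-\theta_k)-\eta\theta_i .$$
Then $|\mathbb E\xi_i|\le n$ and $\operatorname{Var}\xi_i\le mn$. Hence $\mathbb E\sum_i|\xi_i|\le n(\sqrt{mn}+n)$.

Put $d=x-\theta$ and $\Delta_{ik}=\Phi(x_i-x_k)-\Phi(\theta_i-\theta_k)$. Then $\Delta_{ik}=-\Delta_{ki}$, and $\Delta_{ik}$ has the sign of $d_i-d_k$. By (A4),
$$\xi_i=\sum_km_{ik}\Delta_{ik}+\eta d_i. \tag{A6}$$

Suppose that some edge has $\theta_i-\theta_j\ge\delta$ but $x_i\le x_j$. Then $d_j>d_i$ and $\Delta_{ji}\ge\mu/2-1/m$.

If $d_j\ge0$, sum (A6) over $S=\{k:d_k\ge d_j\}$. The terms for pairs inside $S$ cancel. All other terms are nonnegative, and one of them is $m\Delta_{ji}$. Thus $\sum_{k\in S}\xi_k\ge\mu m/2-1$.

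If $d_j<0$, then $d_i<0$. Summing over $S=\{k:d_k\le d_i\}$ gives, in the same way, $\sum_{k\in S}\xi_k\le-(\mu m/2-1)$.

In both cases $\sum_k|\xi_k|\ge\mu m/2-1$. By Markov's inequality, this has probability $O\bigl(\sqrt{n^3/m}+n^2/m\bigr)$, which tends to $0$. Outside this event the order of $x$ is correct, and it satisfies SCM by Lemma 4. ∎

### Bounded strengths

**Proof of Theorem 5:** Fix $b\ge\delta$ so large that $q=Q(2b+\delta)$ and $g=Q(b+2\delta)$ satisfy $q\le g/40$. Put
$$K=\left\lfloor\frac{n-9}2\right\rfloor,\qquad J=\left\lceil\frac2{Q(\delta)}\right\rceil,\qquad L=\left\lfloor\frac K4\right\rfloor,\qquad N=\left\lfloor\frac{gK}{20(J+2)}\right\rfloor .$$

Take single alternatives $E=\bar E$, $A'$, $A$, $B$ and $H$, of strengths $0$, $b$, $b+\delta$, $b+2\delta$ and $b+2\delta$. Take also a set $U$ of $K$ alternatives of strength $-b$. The schedule is as follows.

- Each of the pairs $BA$, $AA'$ and $A'E$ is compared $N$ times.
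- The pair $HA$ is compared $JN$ times.
- The pair $BE$ is compared $L$ times.
- Each member of $U$ is compared once with $A$ and once with $\bar A'$.

Add the mirror images and, if necessary, one alternative with no comparisons. The five named pairs and their mirrors are the ten pairs of the theorem. They have property 1.

By the law of large numbers, the following events and their mirrors all occur with probability tending to $1$.

1. $A$ has at most $2qK$ losses against $U$.
2. At least $L$ members of $U$ lose to $A$ and beat $\bar A'$. Each member does so with probability $(1-q)/2>1/4$.
3. $A$ has at least $N$ wins against $H$.
4. $B$ has at least $gK/10$ losses against $E$.

Assume these events. Suppose that an order satisfies nonstrict SCM and Equal Treatment, and places the stronger alternative strictly higher in all ten pairs.

Call a member of $U$ or $\bar U$ *balanced* if it has one win and one loss. By Equal Treatment, the balanced members of $U$ are tied with each other, and so are those of $\bar U$. A member of $U$ that lost to $A$ and beat $\bar A'$ outperforms a member of $\bar U$ that lost to $A'$ and beat $\bar A$. Hence the balanced members of $U$ are no lower than those of $\bar U$. Passing to the mirror if necessary, we may assume that the balanced members of $U$ are no lower than $E$.

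(A) A member of $U$ that beat $A$ is either balanced or has two wins. In the latter case it outperforms a balanced member. Also, $B$, $H$ and $A'$ are above $E$. So all losses of $A$ are to opponents no lower than $E$.

(B) The number of these losses is at most $(J+2)N+2qK\le gK/10$. Pair them with losses of $B$ against $E$.

(C) Pair the wins of $B$ over $A$, of which there are at most $N$, with wins of $A$ over $H$.

(D) Pair the wins of $B$ over $E$, of which there are at most $L$, with wins of $A$ over balanced members of $U$.

Only wins of $A$ and losses of $B$ remain, and we set them aside. Thus $A$ outperforms $B$, which contradicts $B\succ A$. ∎
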